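\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A robust stagnation lower bound for linearized Bregman iterations with exact cut-and-project steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cut-and-project method of Dai, Deng and Zhang selects the step-size of the linearized Bregman iterations by an exact Bregman projection. For the regularizer $\lambda\|x\|_1+\frac12\|x\|^2$, this step leaves the origin at once, whereas a constant step needs order $\lambda$ iterations. We show that it does not remove stagnation, even if a null set of data is discarded. For every sufficiently incoherent matrix with enough columns satisfying a nondegeneracy condition, we construct a sparse signal and a ball of data around its measurements. On this ball, for all large $\lambda$, the iterates started from zero have a single nonzero entry and fail to halve the residual for order $\lambda$ iterations. This order is optimal. The lower bound holds with probability tending to one for Gaussian matrices of fixed aspect ratio, and also on an open set of systems with three equations. In contrast, for almost every system with two equations, the Bregman distance is reduced by any fixed factor in a number of iterations that stays bounded as $\lambda\to\infty$.
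\end{abstract}

\section{Introduction}

The linearized Bregman iterations (LBreI) \cite{YOGD} compute a sparse solution of a linear system $Ax=b$, with $A\in\RR^{m\times n}$, through the problem
\begin{equation}\label{BP}
\text{minimize}\quad \omega(x):=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{subject to}\quad Ax=b.
\end{equation}
With $f(x)=\frac12\|Ax-b\|^2$ and $x_0=x_0^*=0$, the scheme reads
\begin{equation}\label{iter}
x_{k+1}^*=x_k^*-t_k\nabla f(x_k),\qquad x_{k+1}=\mathcal S_\lambda(x_{k+1}^*),
\end{equation}
where $\mathcal S_\lambda(x)=\max\{|x|-\lambda,0\}\,\mathrm{sign}(x)$ acts entrywise. For large $\lambda$, the solution of \eqref{BP} minimizes the $\ell_1$ norm \cite{Yin}. The price is \emph{stagnation}: with bounded steps, a dual coordinate needs order $\lambda$ iterations to reach the threshold.

Osher, Mao, Dong and Yin \cite{OMDY} introduced kicking to shorten these phases. The linear convergence results of \cite{LY,SL} have constants that deteriorate as $\lambda$ grows. Lorenz, Sch\"opfer and Wenger \cite{LSW} proposed to obtain $t_k$ from a Bregman projection onto a halfspace. Dai, Deng and Zhang \cite{DDZ} derived a halfspace from the Baillon--Haddad inequality, which makes the idea available for every smooth convex $f$. Given $L\ge\|A\|^2$, their \emph{exact step-size} is determined by
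\begin{equation}\label{cut}
\ip{\nabla f(x_k)}{x_k-x_{k+1}}=\tfrac1L\|\nabla f(x_k)\|^2.
\end{equation}
A stochastic block version has since been analyzed in \cite{ZCWZ}.

The rate in \cite[Theorem 4.4 and Corollary 4.2]{DDZ} is the same for the exact step-size and for the constant $1/L$. Yet the exact step-size performs best in the experiments of \cite{DDZ}, and it leaves $x=0$ in one iteration for every $\lambda$. Slow zigzags, like those of steepest descent \cite{Akaike}, do not settle the matter. Section \ref{sec:plane} shows that they exist for two equations, but that the slow data then form a null set. We therefore ask:
\begin{quote}
\textit{Does the exact step-size need only $o(\lambda)$ iterations for almost all data?}
\end{quote}

The answer is negative, even for the standard matrices of compressed sensing. The obstruction is a stable trap created by the shrinkage. Two coordinates take turns being the only nonzero entry of the iterate, while the step-sizes settle into a bounded range.

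The dynamical view of step-size rules comes from quadratic minimization. There, relaxing the exact line search is known to disturb the zigzag \cite{RS}, faster rules often behave chaotically \cite{PWZ,DA}, and rates for almost every starting point have been obtained for some rules \cite{Yu,Gu}. These works concern a single quadratic, whereas our arguments depend on repeated changes of support. To our knowledge, only upper bounds on the iteration count were previously available for \eqref{iter}--\eqref{cut}.

Our results, all for the zero initialization and for large $\lambda$, are the following.
\begin{itemize}
\item Suppose that $A^TA$ is entrywise close to the identity, and that $\|A^Ta_j\|^2/L$ is bounded away from $0$ and $1$ for enough columns $a_j$. Then halving the residual takes $\Theta(\lambda)$ iterations on a ball of data around the measurements of a sparse signal (Theorem \ref{thm:inc}). The sparsity, the radius and the constant in the lower bound do not depend on $m$ or $n$.
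\item For Gaussian matrices of fixed aspect ratio, one signal chosen before the matrix has this property with probability tending to one (Corollary \ref{cor:gauss}).
\item For every $m\ge3$, the lower bound holds on a nonempty open set of systems with $m$ equations and $m+128$ unknowns (Theorem \ref{thm:three}).
\item For almost every system with two equations, any fixed reduction of the Bregman distance takes $O(1)$ iterations, and any fixed reduction of the residual takes $o(\lambda)$. The same holds for almost every $2$-sparse signal when $A$ is incoherent and nondegenerate (Theorem \ref{thm:plane}).
\end{itemize}

Section \ref{sec:pre} collects the tools, including the matching upper bound. Section \ref{sec:trap} builds the trap, and Section \ref{sec:main} proves the results above.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $x(j)$ for the $j$th entry of $x$, $e_j$ for the coordinate vectors, $a_j$ for the columns of $A$, and $\mathcal R(A)$ for its range. The iteration depends only on the projection of $b$ onto $\mathcal R(A)$, so we assume throughout that $0\ne b\in\mathcal R(A)$. We fix $L\ge\|A\|^2$ and put
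\[
G=A^TA,\qquad B_j=\ip{a_j}{b},\qquad Q(r)=\tfrac1L\|A^Tr\|^2,\qquad r_k=Ax_k-b,\qquad g_k=A^Tr_k.
\]
Thus $Q(r)\le\|r\|^2$, and \eqref{cut} says that $\ip{r_k}{r_k-r_{k+1}}=Q(r_k)$.

Let $g_k\ne0$. The function $t\mapsto\ip{g_k}{x_k-\mathcal S_\lambda(x_k^*-tg_k)}$ is continuous, piecewise linear and unbounded, and it vanishes at $0$. Its slope is the sum of $g_k(j)^2$ over the support of $\mathcal S_\lambda(x_k^*-tg_k)$. Hence \eqref{cut} has a solution $t_k>0$, and this solution is unique if $x_{k+1}(j)g_k(j)\ne0$ for some $j$. If there are several solutions, we take the smallest. This convention plays no role in the lower bounds.

\subsection{Bregman distance tools}
Let $\bar x$ solve \eqref{BP}, and let
\[
D_k=\omega(\bar x)-\omega(x_k)-\ip{x_k^*}{\bar x-x_k}=\omega(\bar x)+\tfrac12\|x_k\|^2-\ip{x_k^*}{\bar x}
\]
be the Bregman distance. For $0<\varepsilon<1$ we count iterations by
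\[
K_\lambda(\varepsilon)=\min\{k:D_k\le\varepsilon D_0\},\qquad N_\lambda(\varepsilon)=\min\{k:\|r_k\|\le\varepsilon\|b\|\}.
\]
The next lemma is a form of the descent lemma in \cite{DDZ}.

\begin{lemma}\label{lem:desc}
Let $\sigma$ be the smallest positive singular value of $A$. With the exact step-size,
\begin{equation}\label{desc}
D_k-D_{k+1}\ge\tfrac12\|x_{k+1}-x_k\|^2\ge\frac{\sigma^2}{2L^2}\|r_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By definition,
\[
D_k-D_{k+1}=\big[\omega(x_{k+1})-\omega(x_k)-\ip{x_k^*}{x_{k+1}-x_k}\big]+t_k\ip{g_k}{x_{k+1}-\bar x}.
\]
The bracket is at least $\frac12\|x_{k+1}-x_k\|^2$ by strong convexity. By \eqref{cut}, the last inner product equals $\|r_k\|^2-Q(r_k)\ge0$. Finally, \eqref{cut} gives $\|x_{k+1}-x_k\|\ge\|g_k\|/L\ge\sigma\|r_k\|/L$.
\end{proof}

Since $\|x_{k+1}-x_k\|\le t_k\|g_k\|$, the last step also shows that $t_k\ge1/L$. Theorem 3.1 of \cite{DDZ} states the opposite bound, because inequality (3.15) in its proof is reversed. We do not use that bound.

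Summing \eqref{desc} gives, for every $k$,
\begin{equation}\label{upper}
N_\lambda(\varepsilon)\le k+\frac{2L^2D_k}{\sigma^2\varepsilon^2\|b\|^2}.
\end{equation}
For fixed data we have $D_0=\omega(\bar x)=O(\lambda)$, so $N_\lambda(\varepsilon)=O(\lambda)$. Known results give the same order for $K_\lambda$. By \cite[Lemma 3.1]{SL}, $D_k\le C_A(1+2\lambda/|\bar x|_{\min})\|r_k\|^2$, where $C_A$ depends only on $A$ and $|\bar x|_{\min}$ is the smallest modulus of a nonzero entry of $\bar x$. Moreover, $\bar x$ does not depend on $\lambda$ once $\lambda$ is large \cite{Yin}. Hence, for large $\lambda$,
\begin{equation}\label{linear}
D_{k+1}\le\big(1-c_0/\lambda\big)D_k,\qquad c_0=c_0(A,b,L)>0.
\end{equation}

\subsection{An ergodic tool}
The following fact belongs to the classical ergodic theory of inner functions \cite{Aaronson}. It is used only in Section \ref{sec:plane}.

\begin{lemma}\label{lem:boole}
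Let $\psi(z)=\psi_2z^2+\psi_1z+\psi_0$ be positive on $\RR$, with $0<\psi_2<1$. Then almost every orbit of $\phi(z)=z-\psi(z)/z$ is dense in $\RR$.
\end{lemma}

\begin{proof}
The rational map $\phi$ has degree two, and $\operatorname{Im}\phi(z)=(1-\psi_2+\psi_0|z|^{-2})\operatorname{Im}z$. It fixes the root $z_*$ of $\psi$ in the upper half-plane. In the variable $w=(z-z_*)/(z-\overline{z_*})$ it becomes a map $\Phi$ that preserves the unit disc and the unit circle, fixes $0$, and is not a rotation. By the Schwarz lemma, its iterates $\Phi_k$ tend to $0$ locally uniformly in the disc.

Let $j\ge1$. The mean of $\Phi(w)^j$ over the circle is $\Phi(0)^j=0$, so $\Phi$ preserves arc length measure. For $l\in\mathbb Z$, the mean of $\Phi_k(w)^jw^{-l}$ is either zero or a Taylor coefficient of $\Phi_k^j$, so it tends to $0$ as $k\to\infty$. Thus $\Phi$ is mixing, and almost every orbit is dense by the ergodic theorem.
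\end{proof}

\section{The proposed construction}\label{sec:trap}

\subsection{Sketch of idea}
Suppose that $a_1,a_2$ are orthonormal and $B_1=B_2=1$. Suppose also that $\|\nabla f(se_i)\|^2/L$ is the same polynomial $q(s)$ for $i=1,2$. From $se_i$, an exact step may \emph{slide} to another point of the same axis or \emph{jump} to the other axis. By \eqref{cut}, the new nonzero entry is, respectively,
\[
T(s)=s-\frac{q(s)}{s-1}\qquad\text{or}\qquad F(s)=q(s)-s(s-1).
\]
Neither map involves $\lambda$. We arrange that a jump from $s\in(1,2)$ lands far out on the other axis, and that a fixed number of slides then return $s$ to $(1,2)$.

Let $h$ be the distance of the idle dual coordinate from the threshold. One such round replaces $h$ by $(s-1)h+\tau$, with $\tau$ bounded. Since $s-1<1$, the distance $h$ becomes bounded, and so do the step-sizes. If moreover $\tau>0$, then $h$ never reaches $0$, so the two coordinates are never nonzero together. The pattern lasts until a third dual coordinate reaches the threshold.

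\subsection{Trapping polynomials}

\begin{definition}
A positive quadratic polynomial $q$ is \emph{trapping} if there are an integer $\ell\ge1$ and a compact interval $I\subset(1,2)$ such that the points $s_0=F(s)$, $s_{j+1}=T(s_j)$ satisfy:
\begin{itemize}
\item[(T1)] for $s\in I\cup\{0\}$, we have $s_0,\dots,s_{\ell-1}>1$ and $s_\ell\in\operatorname{int}I$;
\item[(T2)] for $s\in I$, we have $\tau(s):=(s-1)s_0-s-\sum_{j=0}^{\ell-1}q(s_j)/(s_j-1)^2>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:poly}
(a) The polynomial $\frac12s^2-\frac14s+6$ is trapping.

(b) For every $\theta\in(0,1)$ there is $d>9$ such that $\theta(s-1)^2+d$ is trapping.
\end{lemma}

\begin{proof}
(a) Here $F(0)=F(\frac32)=6$ and $T(6)=\frac32$. Also $F'(\frac32)=-\frac34$ and $T'(6)=\frac34$, so $\frac32$ is an attracting fixed point of $T\circ F$. With $\ell=1$ we get $\tau(\frac32)=3-\frac32-\frac9{10}=\frac35$. A short interval centered at $\frac32$ therefore serves as $I$.

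(b) Put $\nu=1-\theta$. In the variable $u=s-1$, the map $T$ becomes $u\mapsto\nu u-d/u$. This is an increasing bijection of $(0,\infty)$ onto $\RR$, with inverse
\[
U_d(u)=\frac{u+\sqrt{u^2+4\nu d}}{2\nu}.
\]
For $u\ge0$ we have $U_d(u)\ge\max\{u/\nu,\sqrt{d/\nu}\}$. Hence the iterates $u_j=U_d^j(u)$ satisfy
\begin{equation}\label{growth}
d/u_j^2\le\nu^{2j-1}\qquad(j\ge1).
\end{equation}
By the chain rule,
\[
(U_d^\ell)'(u)=\prod_{j=1}^\ell\Big(\nu+\frac d{u_j^2}\Big)^{-1}\ge\nu^{-\ell}\prod_{j=1}^\ell(1+\nu^{2j-2})^{-1}\ge\nu^{-\ell}e^{-1/(1-\nu^2)}.
\]
Choose $\ell$ so that the last quantity exceeds $12$ and $\nu^{1-2\ell}>4\ell+9$. The function $d\mapsto U_d^\ell(\frac12)$ is continuous, is at least $\frac12$, and is $O(\sqrt d)$ as $d\to\infty$. Thus $U_d^\ell(\frac12)=d$ for some $d>0$. For this $d$, \eqref{growth} gives $d\ge\nu^{1-2\ell}>4\ell+9$.

Take $I=[\frac54,\frac74]$. For $s\in I\cup\{0\}$,
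\[
s_0-1=d-s-\nu(s-1)^2\in[d-3,d].
\]
By the derivative bound, $s_0-1=U_d^\ell(u)$ for some $u\in(\frac14,\frac34)$. Then $s_j-1=U_d^{\ell-j}(u)$ for $0\le j\le\ell$, which proves (T1). For $j<\ell$, \eqref{growth} yields $q(s_j)/(s_j-1)^2\le\theta+\nu=1$. Therefore $\tau(s)\ge\frac14(d-2)-\frac74-\ell>0$ on $I$.
\end{proof}

\subsection{Iterate scheme and trapping lemma}
We call a run of \eqref{iter}--\eqref{cut} \emph{$c$-trapped} if, for all $1\le k\le c\lambda$,
\[
x_k\text{ has exactly one nonzero entry},\qquad\|r_k\|>\tfrac12\|b\|,\qquad D_k\ge c\lambda.
\]

\begin{lemma}[Trapping lemma]\label{lem:trap}
For every trapping polynomial $q$ there are $\eta,c,C>0$ with the following property. Suppose that
\begin{itemize}
\item[(i)] $|G_{ij}-\delta_{ij}|\le\eta$ and $|B_i-1|\le\eta$ for $i,j\in\{1,2\}$, and $B_1>B_2$;
\item[(ii)] for $i=1,2$, the coefficients of $q_i(s):=Q(sa_i-b)$ are within $\eta$ of those of $q$;
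\item[(iii)] $|B_j|\le\frac34$ and $|G_{ij}|\le2$ whenever $i\le2<j$.
\end{itemize}
Then the run is $c$-trapped for every $\lambda\ge C/(B_1-B_2)$.
\end{lemma}

\begin{proof}
We write down a candidate sequence and then verify that it is the true run.

\emph{Step 1: the moves.} A dual vector $x^*$ has \emph{state} $(i,s,h)$, with $i\in\{1,2\}$, if $x^*(i)=\lambda+s$ and $x^*(3-i)=\lambda-h$. Call it \emph{valid} if $s>0$, $0<h<2\lambda$, and $|x^*(j)|<\lambda$ for $j\ge3$. In that case $\mathcal S_\lambda(x^*)=se_i$. The entries $i$ and $3-i$ of $\nabla f(se_i)$ are $\alpha$ and $-\beta$, where
\[
\alpha=G_{ii}s-B_i,\qquad\beta=B_{3-i}-G_{12}s.
\]
We use two choices of $t$ in the update $x^*\mapsto x^*-t\nabla f(se_i)$:
\[
\begin{array}{llll}
\text{slide:}&s'=s-q_i(s)/\alpha,&t=q_i(s)/\alpha^2,&\text{new state }(i,\,s',\,h-t\beta);\\[3pt]
\text{jump:}&s'=(q_i(s)-s\alpha)/\beta,&t=(h+s')/\beta,&\text{new state }(3-i,\,s',\,t\alpha-s).
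\end{array}
\]
For a slide, $\alpha(s-s')=q_i(s)$. For a jump, $\alpha s+\beta s'=q_i(s)$. So if both dual vectors are valid and $\alpha,\beta,t>0$, then $t$ is the unique solution of \eqref{cut}.

From $x_0^*=0$ we take $s=q_1(0)/B_1$ and $t_0=(\lambda+s)/B_1$. This gives the state
\begin{equation}\label{first}
\Big(1,\ s,\ \lambda\frac{B_1-B_2}{B_1}-s\frac{B_2}{B_1}\Big).
\end{equation}
Since $B_1s=q_1(0)$, this too is the exact step whenever the resulting vector is valid. The candidate sequence consists of this step, then $\ell$ slides, and then \emph{rounds}, each made of one jump and $\ell$ slides.

\emph{Step 2: the values of $s$.} These do not depend on $h$ or $\lambda$. When $\eta=0$, the formulas give $F(0)$ for the first step, $T$ for a slide and $F$ for a jump. A round starting from $s$ then replaces $h$ by $(s-1)h+\tau(s)$.

Conditions (T1) and (T2) are strict inequalities on a compact set, so they survive small perturbations of the coefficients. Hence there are $C_1$ and $\bar\gamma<1$, depending only on $q$, such that the following hold for all small $\eta$:
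\begin{itemize}
\item every round starts with $s\in I$, by induction on the rounds;
\item in every state, $1<s\le C_1$ and $\alpha,\beta\in[1/C_1,C_1]$;
\item every slide has $0<t\le C_1$;
\item every round replaces $h$ by $\gamma h+\tau$, where $0<\gamma\le\bar\gamma$ and $0<\tau\le C_1$.
\end{itemize}

\emph{Step 3: the values of $h$ and $t$.} Let $h^{(j)}$ be the value of $h$ at the start of round $j\ge0$. By \eqref{first}, $h^{(0)}$ equals $\lambda(B_1-B_2)/B_1$ minus a bounded positive number. If $\eta\le\frac13$ and $C$ is large, then $0<h^{(0)}\le3\eta\lambda$. Consequently
\[
0<h^{(j)}\le3\eta\lambda\,\bar\gamma^{\,j}+\frac{C_1}{1-\bar\gamma}.
\]
Each slide decreases $h$, by at most $C_1^2$, so all intermediate values of $h$ are positive as well. The jump in round $j$ has $0<t\le C_1(h^{(j)}+C_1)$. Thus, for some $C_2=C_2(q)$,
\[
0<h\le C_2(\eta\lambda+1)\ \text{ in every state},\qquad t_1+\dots+t_{k-1}\le C_2(\eta\lambda+k).
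\]

\emph{Step 4: validity.} For $j\ge3$, assumption (iii) bounds the $j$th entry of each $\nabla f(se_i)$ used above by $2C_1+1$. Therefore
\[
|x_k^*(j)|\le\frac34\cdot\frac{\lambda+C_1}{1-\eta}+(2C_1+1)C_2(\eta\lambda+k).
\]
Note that $\lambda\ge C$. Fix $\eta$ and $c_1>0$ small enough, and then $C$ large enough. All candidate vectors with $1\le k\le c_1\lambda$ are then valid. By Step 1 and induction, they are the true iterates.

\emph{Step 5: the error.} For these $k$ we have $x_k=se_i$, so $\|r_k\|^2\ge\|b\|^2-B_i^2/G_{ii}$. The ratio $B_i^2/G_{ii}$ is close to $1$, while $\|b\|^2\ge(B_1+B_2)^2/\|a_1+a_2\|^2$, a number close to $2$. Hence $\|r_k\|>\frac12\|b\|$, provided $\eta$ was chosen small enough.

Every jump has $\|x_{k+1}-x_k\|^2=s^2+s'^2>2$, so it lowers $D_k$ by at least $1$ by Lemma \ref{lem:desc}. There are at least $c_1\lambda/(2\ell+2)-2$ jumps between iterations $c_1\lambda/2$ and $c_1\lambda$. Since $D_k$ is nonnegative and nonincreasing, this number is a lower bound for $D_k$ when $k\le c_1\lambda/2$. For large $C$, the lemma follows with $c=c_1/(4\ell+4)$.
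\end{proof}

\section{Complexity analysis}\label{sec:main}

Suppose that, for fixed data, the run is $c$-trapped for all large $\lambda$. Then \eqref{upper}, \eqref{linear} and $D_0=O(\lambda)$ imply
\begin{equation}\label{theta}
N_\lambda(\varepsilon)=\Theta(\lambda)\ \text{ for }\varepsilon\le\tfrac12,\qquad K_\lambda(\varepsilon)=\Theta(\lambda)\ \text{ for all small }\varepsilon.
\end{equation}
In particular, any estimate $D_k\le\varrho^kD_0$ requires $1-\varrho=O(1/\lambda)$. So on such data the order in \eqref{linear} cannot be improved.

\subsection{Lower bound for incoherent matrices}
Put $W=G^2/L$. Then $\ip{x}{Wx}=Q(Ax)$ and $0\preceq W\preceq G$.

\begin{lemma}\label{lem:signal}
For every $\theta\in(0,1)$ there are an integer $p$, a vector $x^\dagger\in[\frac14,1]^p$ and constants $\chi,c,\lambda_0>0$ with the following property. Let $n\ge p$, extend $x^\dagger$ by zeros, and suppose that
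\[
|G_{ij}-\delta_{ij}|\le\chi\ \ (i,j\le n),\qquad|W_{ij}-\theta\delta_{ij}|\le\chi\ \ (i,j\le p),\qquad\|b-Ax^\dagger\|\le\chi.
\]
Then the run is $c$-trapped for all $\lambda\ge\lambda_0$.
\end{lemma}

\begin{proof}
Take $q(s)=\theta(s-1)^2+d$ from Lemma \ref{lem:poly}(b). Let $p=2+\lceil4(d/\theta-1)\rceil$, and define $\xi>0$ by $\theta(1+(p-2)\xi^2)=d$. Then $\xi\in[\frac14,\frac12]$. For a small $\zeta>0$, set
\[
x^\dagger=(1,\,1-\zeta,\,\xi,\dots,\xi).
\]
All implied constants below depend only on $\theta$. Uniformly in $j\le n$, we have $B_j=x^\dagger(j)+O(\chi)$.

Since $0\le Q(r)\le\|r\|^2$, replacing $b$ by $Ax^\dagger$ changes the coefficients of $q_i$ by $O(\chi)$. The resulting polynomial is $\ip{se_i-x^\dagger}{W(se_i-x^\dagger)}$. Its coefficients are within $O(\chi)$ of those of $\theta\|se_i-x^\dagger\|^2$, and these are within $O(\zeta)$ of those of $q$.

Choose first $\zeta$ and then $\chi$ small. Conditions (i)--(iii) of Lemma \ref{lem:trap} then hold, with $B_1-B_2\ge\zeta/2$. We take $\lambda_0=2C/\zeta$.
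\end{proof}

\begin{theorem}[Robust stagnation]\label{thm:inc}
For every $\vartheta\in(0,\frac12)$ there are an integer $n_0$ and constants $\chi_0,c,\lambda_0>0$ with the following property. Suppose that $|\ip{a_i}{a_j}-\delta_{ij}|\le\chi_0$ for all $i,j$, and that at least $n_0$ columns satisfy
\begin{equation}\label{nondeg}
\vartheta\le\|A^Ta_j\|^2/L\le1-\vartheta.
\end{equation}
Then there is $x^\dagger$ with at most $n_0$ nonzero entries, all in $[\frac14,1]$, such that the run is $c$-trapped for every $b\in\mathcal R(A)$ with $\|b-Ax^\dagger\|\le\chi_0$ and every $\lambda\ge\lambda_0$. In particular, \eqref{theta} holds for all these $b$.
\end{theorem}

\begin{proof}
Let $p(\theta)$ and $\chi(\theta)$ come from Lemma \ref{lem:signal}. Cover $[\vartheta,1-\vartheta]$ by finitely many intervals $(\theta-\chi(\theta),\theta+\chi(\theta))$, with centers in a finite set $\Lambda\subset(0,1)$. Put
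\[
n_1=\max_{\theta\in\Lambda}\big\lceil p(\theta)\big(1+4/\chi(\theta)^2\big)\big\rceil,\qquad n_0=|\Lambda|\,n_1,\qquad\chi_0=\min\Big\{\frac1{n_1},\ \min_{\theta\in\Lambda}\chi(\theta)\Big\}.
\]
The quantity in \eqref{nondeg} is $W_{jj}$. By the pigeonhole principle, there are $\theta\in\Lambda$ and a set $S$ of $n_1$ indices with $|W_{jj}-\theta|<\chi(\theta)$ for $j\in S$.

The principal submatrices on $S$ satisfy $\|W_{SS}\|\le\|G_{SS}\|\le1+n_1\chi_0\le2$. Each row of $W_{SS}$ therefore has at most $4/\chi(\theta)^2$ entries of modulus greater than $\chi(\theta)$. Select indices of $S$ one at a time. After selecting $i$, discard $i$ and every $j$ with $|W_{ij}|>\chi(\theta)$. At least $p(\theta)$ indices can be selected in this way.

After renumbering the columns, Lemma \ref{lem:signal} applies to these indices. It remains to take the smallest $c$ and the largest $\lambda_0$ over $\Lambda$.
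\end{proof}

Condition \eqref{nondeg} excludes tight frames with unit columns and $L=\|A\|^2$, and it excludes very loose choices of $L$. Gaussian matrices satisfy it, and for them the signal need not be adapted to the matrix.

\begin{corollary}\label{cor:gauss}
For every $\kappa\ge1$ there are a finitely supported vector $x^\dagger$ and constants $\chi,c,\lambda_0>0$ with the following property. Let $A$ have independent $N(0,1/m)$ entries, let $L=\|A\|^2$, and let $m\to\infty$ with $n/m\to\kappa$. With probability tending to one, the run is $c$-trapped simultaneously for all $b\in\mathcal R(A)$ with $\|b-Ax^\dagger\|\le\chi$ and all $\lambda\ge\lambda_0$.
\end{corollary}

\begin{proof}
All limits are in probability. Bernstein's inequality and a union bound give $\max_{i,j}|G_{ij}-\delta_{ij}|\to0$. By \cite{Geman}, $L\to(1+\sqrt\kappa)^2$.

Fix $i,j$ and condition on $a_i,a_j$. The products $G_{il}G_{lj}$ with $l\notin\{i,j\}$ are independent, with mean $G_{ij}/m$ and variance at most $2G_{ii}G_{jj}/m^2$. Their sum tends to $\kappa\delta_{ij}$. The remaining terms of $(G^2)_{ij}$ tend to $\delta_{ij}$. Hence $W_{ij}\to\theta\delta_{ij}$, where $\theta=(1+\kappa)/(1+\sqrt\kappa)^2\in[\frac12,1)$, and Lemma \ref{lem:signal} applies.
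\end{proof}

\subsection{Lower bound for three equations}

\begin{theorem}\label{thm:three}
For every $m\ge3$ there are $c>0$ and a nonempty open set of pairs $(A,b)\in\RR^{m\times(m+128)}\times\RR^m$ such that, for each pair in this set and $L=\|A\|^2$, the run is $c$-trapped for all large $\lambda$.
\end{theorem}

\begin{proof}
For $m=3$, take the columns $e_1$, $e_2$, $\sqrt3(e_1-e_2)$ and $128$ copies of $\frac14e_3$. Let $b=(1,1,\frac12\sqrt{23})^T$. Then
\[
AA^T=\begin{pmatrix}4&-3&0\\-3&4&0\\0&0&8\end{pmatrix},\qquad L=8,
\]
and for $i=1,2$,
\[
q_i(s)=\tfrac18\big((s-1)^2+1+3s^2+46\big)=\tfrac12s^2-\tfrac14s+6.
\]
This polynomial is trapping by Lemma \ref{lem:poly}(a). Moreover $B_1=B_2=1$, and for $i\le2<j$ we have $|B_j|\le\sqrt{23}/8<\frac34$ and $|G_{ij}|\le\sqrt3<2$. Every sufficiently close pair with $B_1>B_2$ has full row rank and satisfies the hypotheses of Lemma \ref{lem:trap}. For $m>3$, start from the direct sum of $A$ and $I_{m-3}$, and extend $b$ by zeros.
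\end{proof}

In the unperturbed model, the trap is the cycle $6e_1,\frac32e_1,6e_2,\frac32e_2$, with step-sizes alternating between $\frac9{10}$ and $\frac{36}5$.

\subsection{Absence of stagnation for almost all planar data}\label{sec:plane}
We now show that three equations cannot be replaced by two.

\begin{definition}
Let $E\subset\RR^m$ be a two-dimensional subspace and $J=\{j:a_j\in E\}$. We call $E$ \emph{admissible} if
\begin{itemize}
\item[(P1)] the columns $a_j$, $j\in J$, are pairwise linearly independent and span $E$;
\item[(P2)] $|\ip{a_j}{y}|<\max_{i\in J}|\ip{a_i}{y}|$ for $j\notin J$ and $0\ne y\in E$;
\item[(P3)] $Q(a_j)<\|a_j\|^2$ for $j\in J$.
\end{itemize}
\end{definition}

Condition (P2) is a version of Tropp's exact recovery condition \cite{Tropp}. Condition (P3) can fail only if a column is zero or an eigenvector of $AA^T$. Thus $E=\RR^2$ is admissible for almost every $2\times n$ matrix with $n\ge2$.

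For any $m$, suppose that $|G_{ij}-\delta_{ij}|\le\chi<\frac14$ for all $i,j$. Then any two columns that satisfy (P3) span an admissible plane. Indeed, any three columns are independent by diagonal dominance. For $y=c_1a_1+c_2a_2$, the left side of (P2) is at most $2\chi\max_i|c_i|$, and the right side is at least $(1-2\chi)\max_i|c_i|$.

\begin{theorem}\label{thm:plane}
Let $E$ be admissible. For almost every $b\in E$ and every $\varepsilon\in(0,1)$,
\[
K_\lambda(\varepsilon)=O(1)\qquad\text{and}\qquad N_\lambda(\varepsilon)=o(\lambda)\qquad\text{as }\lambda\to\infty.
\]
\end{theorem}

\begin{proof}
Let $\mathcal A=\{\pm a_j:j\in J\}$, and let $P$ be the compact polygon $\{y\in E:\ip ay\le1\text{ for all }a\in\mathcal A\}$. On $E$, the form $Q$ is positive definite. The form $R(r)=\|r\|^2-Q(r)$ is positive semidefinite, and by (P3) its zero set in $E$ is at most a line. Discarding finitely many lines, we assume that $b$ is not parallel to any $a\in\mathcal A$, and that $\ip br\ne0$ whenever $0\ne r\in E$ and $R(r)=0$.

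\emph{Step 1: a limiting process.} A state is a triple $(a,s,y)$ with $s\ge0$ and $y\in P$, such that $a\in\mathcal A$ gives the only active constraint at $y$. Put $r=sa-b$. If $\ip ar\ne0$, let $\tilde s=s-Q(r)/\ip ar$.

If $\tilde s\ge0$, the process \emph{slides} to $(a,\tilde s,y)$. If $\tilde s<0$, then $\ip ar>0$, and the ray from $y$ in direction $-r$ crosses the interior of $P$ to a boundary point $y'$. Provided only one constraint $a'$ is active there, the process \emph{jumps} to $(a',s',y')$, where
\[
s'=\frac{s\ip ar-Q(r)}{\ip{a'}r}.
\]
Here $\ip{a'}r<0$, so $a'\ne a$ and $s'>0$. The process starts with a jump from $y_0=0$, with $s=0$ and $\hat r_0=-b$. Denote its states by $(a^k,s_k,y_k)$ and its residuals by $\hat r_k=s_ka^k-b$. Both kinds of move obey
\begin{equation}\label{rec}
s_{k+1}=\frac{\ip{\hat r_k}{\hat r_k+b}-Q(\hat r_k)}{\ip{a^{k+1}}{\hat r_k}},\qquad y_{k+1}=y_k+\frac{1-\ip{a^{k+1}}{y_k}}{\ip{a^{k+1}}{\hat r_k}}\,\hat r_k.
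\end{equation}

\emph{Step 2: the process is defined forever for almost every $b$.} For a fixed word $a^1,\dots,a^k$, the recursion \eqref{rec} defines real rational functions of $b$. Extend $Q$ and the inner product bilinearly to the complexification of $E$. Let $b_*=v_1+\mathrm iv_2$, where $v_1,v_2$ is a $Q$-orthonormal basis of $E$. Then $Q(b_*)=0$, and $\ip v{b_*}\ne0$ for every nonzero $v\in E$. By induction, no denominator in \eqref{rec} vanishes at $b=b_*$, and there
\begin{equation}\label{iso}
s_k=0,\qquad\hat r_k=-b_*,\qquad y_k=b_*/\ip{a^k}{b_*}.
\end{equation}
So the rational functions $\ip{a^k}{\hat r_k}$ and $\ip{a-a^k}{y_k}$, for $a\in\mathcal A\setminus\{a^k\}$, are not identically zero. The process can break down only at a zero of one of them. There are countably many words, so this happens only on a null set.

\emph{Step 3: there are infinitely many jumps for almost every $b$.} For $a\in\mathcal A$, let $\hat a=a/\|a\|$ and choose a unit vector $v\in E$ orthogonal to $a$. During slides with this $a$, the number $\ip vr=-\ip vb$ is constant and nonzero. The slope $z=\ip{\hat a}r/\ip vr$ evolves by
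\[
\phi_a(z)=z-Q(z\hat a+v)/z.
\]
This map does not depend on $b$, and it satisfies the hypotheses of Lemma \ref{lem:boole} by (P3). The constraint $s\ge0$ confines $z$ to a half-line. Hence the process can slide forever from step $k$ only if $z_k$ lies in the null set of points whose $\phi_{a^k}$-orbit is not dense.

For a fixed word, $z_k$ is a real rational function of $b$. By \eqref{iso}, its value at $b_*$ is $\ip{\hat a}{b_*}/\ip v{b_*}$. This is not real, because $\ip{\hat a-zv}{b_*}\ne0$ for real $z$. So $z_k$ is not constant, and its gradient is nonzero almost everywhere. The preimage of a null set under $z_k$ is therefore null. A countable union over words proves the claim.

\emph{Step 4: the process maximizes $\ip by$ over $P$.} At a jump we have $Q(r)>s\ip ar$, that is, $-\ip br>R(r)$. All residuals satisfy $\|r\|\ge\rho$, where $\rho>0$ is the least distance from $b$ to a line $\RR a$ with $a\in\mathcal A$. So at a jump, $r/\|r\|$ belongs to the compact set
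\[
\{u\in E:\|u\|=1,\ -\ip bu\ge\rho R(u)\}.
\]
By our assumption on $b$, the function $-\ip bu$ is positive on this set. Hence, for some $c'>0$,
\[
\ip b{y_{k+1}-y_k}\ge c'\|y_{k+1}-y_k\|\qquad\text{for all }k.
\]
Since $P$ is bounded, $y_k$ converges to a point $y_\infty$. By Step 3, $\ip b{y_k}<\ip b{y_\infty}$ for every $k$.

Each jump changes the edge, so two distinct edges of $P$ contain infinitely many $y_k$. Thus $y_\infty$ is their common vertex, and $\ip b\cdot$ decreases away from it along both edges. It follows that $y_\infty$ is a maximizer. By linear programming duality,
\begin{equation}\label{lp}
\ip b{y_\infty}=\min\{\|x\|_1:Ax=b,\ \operatorname{supp}x\subset J\}\ge V:=\min\{\|x\|_1:Ax=b\}.
\end{equation}

\emph{Step 5: return to finite $\lambda$.} We claim that for each fixed $k\ge1$ and all large $\lambda$,
\[
r_k=\hat r_k,\qquad x_k^*=A^T\tilde y_k\ \text{ with }\tilde y_k\in E,\qquad\ip{a^k}{\tilde y_k}=\lambda+s_k,
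\]
and that $\tilde y_k/\lambda\to y_k$. We argue by induction, starting from $\tilde y_0=0$. Define $t$ by $\ip{a^{k+1}}{\tilde y_k-t\hat r_k}=\lambda+s_{k+1}$, and put $\tilde y_{k+1}=\tilde y_k-t\hat r_k$. For a slide, $t=Q(\hat r_k)/\ip{a^k}{\hat r_k}^2$. For a jump, $t/\lambda$ tends to $\|y_{k+1}-y_k\|/\|\hat r_k\|>0$. In both cases $\tilde y_{k+1}/\lambda\to y_{k+1}$.

Only one constraint is active at $y_{k+1}$. Together with (P1) and (P2), this gives $A\mathcal S_\lambda(A^T\tilde y_{k+1})=s_{k+1}a^{k+1}$ for large $\lambda$. By \eqref{rec}, $t$ solves \eqref{cut}. It is the only solution if $s_{k+1}>0$. If $s_{k+1}=0$, the move is a slide whose active coordinate is nonzero just before $t$, so $t$ is the smallest solution. This proves the claim.

Since $D_0/\lambda=\omega(\bar x)/\lambda\to V>0$, we obtain for each fixed $k$
\[
\frac{D_k}\lambda=\frac{\omega(\bar x)+\frac12s_k^2-\ip b{\tilde y_k}}\lambda\longrightarrow V-\ip b{y_k}.
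\]
This limit is nonnegative, and by \eqref{lp} it tends to $0$ as $k\to\infty$. Hence $K_\lambda(\varepsilon)=O(1)$. Dividing \eqref{upper} by $\lambda$, and letting first $\lambda\to\infty$ and then $k\to\infty$, gives $N_\lambda(\varepsilon)=o(\lambda)$.
\end{proof}

The null set in Theorem \ref{thm:plane} cannot be removed. Let $a$ be a longest vector of $\mathcal A$, and write $\phi_a(z)=\nu z-\psi_1-\psi_0/z$. The roots of $z^2-(\psi_1/\nu)z-\psi_0/(1+\nu)$ form a $2$-cycle of $\phi_a$. Since $\phi_a$ maps $(-\infty,0)$ onto $\RR$ and $\phi_a(z)>z$ there, the successive negative preimages of this cycle tend to $-\infty$.

Take a distant preimage $z_0$ and $b=-(z_0\hat a+v)$. The first jump lands inside the edge of $a$, and afterwards $s_k=(\phi_a^k(z_0)-z_0)/\|a\|>0$. So the process only slides, through finitely many states. The corresponding step-sizes in Step 5 are bounded, and $\tilde y_k/\lambda$ stays near $y_1$ for order $\lambda$ iterations. During this zigzag, $\|r_k\|\ge1$.

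\section{Conclusion}
For problem \eqref{BP}, the exact cut-and-project step-size does not improve the linear dependence on $\lambda$, even after a null set of data is discarded. The lower bound holds on balls of data for Gaussian matrices and for sufficiently incoherent matrices with enough columns satisfying \eqref{nondeg}. It also holds on an open set of systems with three equations, while for two equations stagnation is exceptional. Our signals are constructed, and we make no claim about a typical signal with three or more nonzero entries. That case remains open, as does the precise order of $N_\lambda(\varepsilon)$ in Theorem \ref{thm:plane}.

\end{document}
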